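\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amsthm,amssymb}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the \textsc{SubSearch} Error Bound for Stochastic Block Models via Balanced Subgraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The connectivity parameters of a Stochastic Block Model (SBM) can be estimated from a corrupted graph by finding a subgraph on which the model fits well. Bianco, Keribin and Naulet justified this strategy by bounding the estimation error in terms of the spectral norm of the subgraph's residual. In this work, we prove their bound in full in one paragraph, using only the definition of the spectral norm and the triangle inequality. The idea is to keep equally many correctly labelled inliers from every community. On these nodes, the difference between the true and fitted models is an array of copies of the error matrix, so one inequality controls all the parameters together. The argument also lowers the factor \(K^2\) in the bound, where \(K\) is the number of communities, to \(K^{3/2}\). We show that this exponent is optimal.
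\end{abstract}

\section{INTRODUCTION}

The Stochastic Block Model (SBM) of \citet{holland} describes a network whose nodes fall into \(K\) communities. A \(K \times K\) matrix \(\Gamma\) gives the probability of an edge between two nodes as a function of their communities. When the graph follows the model and the communities are known, edge densities estimate \(\Gamma\) accurately. A small fraction of nodes with arbitrary connections is enough, however, to bias these densities.

One remedy is to compute the densities on a subgraph that the model fits well. \citet{acharya} developed this approach for \(K = 1\), and \citet{bianco} extended it to several communities with their algorithm \textsc{SubSearch}. The algorithm is motivated by their Theorem 3.1, which states that the estimation error is small whenever the subgraph has a residual of small spectral norm and contains many correctly labelled, uncorrupted nodes from every community.

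We give a short proof of that theorem. Its statement suggests treating the parameters one at a time. Each pair of communities then has its own rectangular block, with its own dimensions, and the resulting estimates are added up. We instead discard nodes until all communities are equally represented. This costs nothing, since the bound involves only the least represented community. What remains is a single square matrix tiled by copies of \(\Gamma - \hat{\Gamma}\), and the argument for one community applies to it once, with a matrix in place of a scalar.

\paragraph{Our Contributions}
\begin{itemize}
  \itemsep0em
  \item We prove the bound of \citet{bianco} under its original hypotheses, with no auxiliary lemma and no block-by-block estimates (Theorem~\ref{thm:main}). The proof gives a stronger conclusion, a bound on the spectral norm of \(\Gamma - \hat{\Gamma}\).
  \item As a consequence, the factor \(K^2\) improves to \(K^{3/2}\), and no smaller exponent is possible (Proposition~\ref{prop:sharp}).
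  \item The same proof gives a bound in which the fraction of corrupted nodes appears explicitly (Proposition~\ref{prop:gamma}).
\end{itemize}
The proof of Theorem~\ref{thm:main} does not use either proposition.

\subsection{Related Work}

The closest works are \citet{bianco}, to whom the bound is due, and \citet[Theorem 4.6 in the arXiv version]{acharya}, who treat Erd\H{o}s--R\'enyi graphs. The latter restrict to the uncorrupted nodes of the chosen subgraph and compare the true and fitted models through the adjacency matrix, by the triangle inequality. We borrow that step. The use of correctly labelled inliers and the split into three terms are visible in the statement of \citet{bianco}, and we claim neither. Testing a block matrix on vectors that are constant on each class is also standard, for instance in the theory of quotient matrices \citep{haemers}. What we add is the passage to a balanced subgraph, which makes the proof for general \(K\) about as short as the one for \(K = 1\).

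The only earlier proof for general \(K\) that we know of is in the supplementary material of \citet{bianco}. We had access to only the opening of that supplement, so we cannot offer a line-by-line comparison with it. Our comparisons are with their statement, with the proof of \citet{acharya}, and with the block-by-block extension of that proof described above.

Other work on corrupted random graphs has different targets. \citet{chen} estimate the overall edge density of an inhomogeneous graph by the Sum-of-Squares method, while \citet{cai}, \citet{liu} and \citet{hopkins} study robust recovery of the community labels.

\section{SETUP}

\paragraph{Notation.} We write \(\lVert x \rVert\) for the Euclidean norm of a vector and \(\lVert M \rVert = \sup_{x \neq 0} \lVert Mx \rVert / \lVert x \rVert\) for the spectral norm of a matrix. The matrix \(\diag(M)\) is obtained from \(M\) by setting the off-diagonal entries to zero.

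\paragraph{Graphs.} Each node \(i \in \{1, \dotsc, n\}\) has a label \(z_i \in \{1, \dotsc, K\}\), and the communities are the sets \(\Omega_k = \{i : z_i = k\}\). We condition on the labels throughout. Given a symmetric \(\Gamma \in [0,1]^{K \times K}\), put \(Q_{ij} = \Gamma_{z_i z_j}\). The SBM joins each pair of distinct nodes \(i, j\) independently with probability \(Q_{ij}\), which produces an adjacency matrix \(A_0\). As in \citet{bianco}, the symbol \(\mathbb{E}[A]\) stands for the mean of this uncorrupted matrix:
\[
  \mathbb{E}[A] = Q - \diag(Q).
\]

\paragraph{Submatrices.} For a set or list \(T\) of distinct nodes, \(M_T\) is the submatrix of \(M\) with rows and columns in \(T\), taken in the order of the list. Padding vectors with zeros shows that \(\lVert M_T \rVert \leq \lVert M_U \rVert\) whenever \(T \subset U\).

\paragraph{Problem Statement.} Let \(\gamma \in [0, 1/2)\). An adversary chooses at most \(\gamma n\) nodes and rewires the edges at those nodes at will. We observe the resulting adjacency matrix \(A\), called a sample of a \(\gamma\)-corrupt SBM. The nodes that were not chosen are the inliers, and they form a set \(F\).

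Let \(S_1, \dotsc, S_K\) be disjoint non-empty sets of nodes with union \(S\), and write \(\hat{z}_i = k\) for \(i \in S_k\). The estimate of \(\Gamma\) and the fitted model \(\hat{Q} = \hat{Q}(S)\) are
\[
  \hat{\Gamma}_{kl} = \frac{1}{\lvert S_k \rvert \lvert S_l \rvert} \sum_{i \in S_k} \sum_{j \in S_l} A_{ij},
  \qquad
  \hat{Q}_{ij} = \hat{\Gamma}_{\hat{z}_i \hat{z}_j} \quad (i, j \in S).
\]
The problem is to bound the error \(\Gamma - \hat{\Gamma}\) in terms of the observable cost \(\lVert A_S - \hat{Q}(S) \rVert\).

\section{MAIN RESULTS}

We first state and prove the error bound, and then examine how it depends on \(K\) and \(\gamma\).

\subsection{Error Bound}

Inequality \eqref{eq:original} below is Theorem 3.1 of \citet{bianco}. It is vacuous when its denominator is zero, so we assume that the denominator is positive.

\begin{theorem}\label{thm:main}
Consider a sample \(A\) of a \(\gamma\)-corrupt \textup{SBM} and any disjoint non-empty sets of nodes \(S_1, \dotsc, S_K\) with union \(S\). Put
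\[
  m = \min_k \lvert \Omega_k \cap S_k \cap F \rvert,
  \qquad
  R = \max_k \Gamma_{kk} + \lVert A_F - \mathbb{E}[A]_F \rVert + \lVert A_S - \hat{Q}(S) \rVert.
\]
Then \(\lVert \Gamma - \hat{\Gamma} \rVert \leq R/m\). In particular,
\begin{equation}\label{eq:original}
  \sum_{k=1}^K \sum_{l=k}^K \lvert \Gamma_{kl} - \hat{\Gamma}_{kl} \rvert \leq \frac{K^2}{m}\, R.
\end{equation}
\end{theorem}

\begin{proof}
Let \(\Delta = \Gamma - \hat{\Gamma}\). Run \(m\) times through \(k = 1, \dotsc, K\), picking at each step a new node of \(\Omega_k \cap S_k \cap F\), and call the resulting list \(T\). Along \(T\), both \(z\) and \(\hat{z}\) read \(1, \dotsc, K\) repeated \(m\) times. So \(Q_T - \hat{Q}_T\) is an \(m \times m\) array of copies of \(\Delta\), and it sends \((x, \dotsc, x)\) to \(m(\Delta x, \dotsc, \Delta x)\) for every \(x \in \mathbb{R}^K\). Hence
\begin{equation}\label{eq:chain}
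  m \lVert \Delta \rVert
  \leq \lVert Q_T - \hat{Q}_T \rVert
  = \bigl\lVert \diag(Q)_T - (A_T - \mathbb{E}[A]_T) + (A_T - \hat{Q}_T) \bigr\rVert
  \leq R,
\end{equation}
where the last step uses the triangle inequality and \(T \subset F \cap S\). The sum in \eqref{eq:original} has at most \(K^2\) terms, each at most \(\lVert \Delta \rVert\).
\end{proof}

The three terms of \(R\) account for the absence of self-loops, the sampling noise among the inliers, and the lack of fit on \(S\). Only the last depends on the chosen subgraph, and it is the cost that \textsc{SubSearch} seeks to minimize. The proof is deterministic and never uses the formula for \(\hat{\Gamma}\). The theorem therefore holds for any \(K \times K\) estimate, provided that \(\hat{Q}\) is built from it.

\subsection{Dependence on the Number of Communities}

The last sentence of the proof can be sharpened. Each column of \(\Delta\) has Euclidean norm at most \(\lVert \Delta \rVert\), so by Cauchy--Schwarz the absolute values of its entries sum to at most \(\sqrt{K} \lVert \Delta \rVert\). Adding the \(K\) columns gives
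\begin{equation}\label{eq:improved}
  \sum_{k=1}^K \sum_{l=1}^K \lvert \Gamma_{kl} - \hat{\Gamma}_{kl} \rvert \leq \frac{K^{3/2}}{m}\, R.
\end{equation}
This comparison of norms is classical, and Hadamard matrices attain it; see \citet[Proposition 1.1]{banica} for the orthogonal case. An adversary can make the error matrix approach a multiple of a Hadamard matrix, which leads to the following result. Appendix~\ref{app:sharp} contains the construction.

\begin{proposition}\label{prop:sharp}
Let \(K\) be a power of two and let \(\gamma \in (0, 1/2)\). There is a sequence of instances of Theorem~\ref{thm:main}, with \(m \to \infty\), along which
\[
  \frac{m}{R}\, \lVert \Gamma - \hat{\Gamma} \rVert \to 1
  \qquad \text{and} \qquad
  \frac{m}{R} \sum_{k=1}^K \sum_{l=1}^K \lvert \Gamma_{kl} - \hat{\Gamma}_{kl} \rvert \to K^{3/2}.
\]
\end{proposition}

By symmetry, the sum over \(l \geq k\) is at least half of the full sum. Thus \(3/2\) is also the smallest exponent of \(K\) for which \eqref{eq:original} holds.

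\subsection{Dependence on the Amount of Corruption}

\citet{bianco} remark that an explicit dependence on \(\gamma\) is more difficult to obtain with several communities than with one. Our proof gives such a dependence, because it does not require different communities to be matched with different sets \(S_k\). The details are in Appendix~\ref{app:gamma}.

\begin{proposition}\label{prop:gamma}
Let \(A\), \(S_1, \dotsc, S_K\) and \(R\) be as in Theorem~\ref{thm:main}, with no assumption on \(m\). Suppose that \(\lvert S \rvert \geq (1 - \gamma) n\) and \(\min_k \lvert \Omega_k \rvert > 2 \gamma n\). Then there is a map \(\sigma\) from \(\{1, \dotsc, K\}\) to itself such that the matrix \(\hat{\Gamma}^{\sigma} = (\hat{\Gamma}_{\sigma(k) \sigma(l)})_{k,l}\) satisfies
\[
  \lVert \Gamma - \hat{\Gamma}^{\sigma} \rVert \leq \varepsilon \coloneqq \frac{K R}{\min_k \lvert \Omega_k \rvert - 2 \gamma n}.
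\]
If the columns of \(\Gamma\) are at pairwise distances greater than \(\sqrt{2}\, \varepsilon\), then \(\sigma\) is a permutation.
\end{proposition}

Under these conditions, a subgraph of small cost gives an accurate estimate up to relabelling, with no separate hypothesis on the quality of its clustering.

\section{CONCLUSION}

On a balanced set of correctly labelled inliers, the error bound behind \textsc{SubSearch} reduces to one application of the triangle inequality. The same argument gives the optimal power of \(K\) and a version that is explicit in \(\gamma\). These results describe what a subgraph of small cost certifies. They do not address how quickly such a subgraph can be found.

\appendix

\section{PROOF OF PROPOSITION \ref{prop:sharp}}\label{app:sharp}

Let \(J_p\) be the \(p \times p\) matrix of ones. For \(p\) a power of two, Sylvester's Hadamard matrices are defined by
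\[
  H_1 = (1), \qquad H_{2p} = \begin{pmatrix} H_p & H_p \\ H_p & -H_p \end{pmatrix}.
\]
They are symmetric, have entries \(\pm 1\), and satisfy \(H_p^2 = pI\). In particular, \(\lVert H_p \rVert = \sqrt{p}\).

\paragraph{The Instance.} Let \(m\) be a power of two and take \(n \geq Km/\gamma\). Since \(n > 2Km\), we can fix labels for which every community has at least \(2m\) nodes. Set \(\Gamma = (J_K + H_K)/2\). Its entries are \(0\) or \(1\), so \(A_0 = \mathbb{E}[A]\) and the second term of \(R\) vanishes.

Choose disjoint lists \(T\) and \(U\) of \(Km\) nodes, each with labels \(1, \dotsc, K\) repeated \(m\) times. The adversary corrupts \(U\), which is allowed because \(Km \leq \gamma n\). Let \(S\) consist of \(T\) followed by \(U\), and put \(S_k = S \cap \Omega_k\). Then \(\lvert S_k \rvert = 2m\) and \(\lvert \Omega_k \cap S_k \cap F \rvert = m\) for every \(k\).

Let \(B = J_m \otimes H_K\) be the \(m \times m\) array of copies of \(H_K\), so that \(\lVert B \rVert = m \sqrt{K}\). The adversary arranges that
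\begin{equation}\label{eq:example}
  A_S = \frac{1}{2} J_{2Km} + \frac{1}{2} \begin{pmatrix} B & 0 \\ 0 & -B \end{pmatrix} + N,
  \qquad
  N = \frac{1}{2} \begin{pmatrix} 0 & H_{Km} \\ H_{Km} & 0 \end{pmatrix} - D,
\end{equation}
where \(D\) is the diagonal \(0/1\) matrix that makes the diagonal of \(A_S\) zero. This is a symmetric \(0/1\) matrix whose upper left block is \((A_0)_T\), so only edges at \(U\) have changed. With \(K\) fixed and \(m \to \infty\), we have \(\lVert N \rVert \leq \sqrt{Km}/2 + 1 = o(m)\).

\paragraph{The Error.} The middle term of \(A_S\) in \eqref{eq:example} sums to zero over every block \(S_k \times S_l\). Writing \(\mathbf{1}_{S_k}\) for the indicator vector of \(S_k\), we obtain
\[
  \Bigl\lvert \hat{\Gamma}_{kl} - \frac{1}{2} \Bigr\rvert
  = \frac{\lvert \mathbf{1}_{S_k}^t N \mathbf{1}_{S_l} \rvert}{4m^2}
  \leq \frac{\lVert N \rVert}{2m} \to 0.
\]
Hence \(\Gamma - \hat{\Gamma} \to H_K/2\). This limit has spectral norm \(\sqrt{K}/2\), and the absolute values of its entries sum to \(K^2/2\).

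\paragraph{The Cost.} Let \(P\) be the orthogonal projection of \(\mathbb{R}^S\) onto the vectors that are constant on each \(S_k\). The map \(M \mapsto PMP\) replaces each entry by the average of its block, so \(\hat{Q} = P A_S P = J_{2Km}/2 + PNP\). Subtracting this from \eqref{eq:example} gives
\[
  R \leq 1 + \frac{\lVert B \rVert}{2} + 2 \lVert N \rVert = \frac{m \sqrt{K}}{2} + o(m).
\]
The two ratios in the proposition therefore have lower limits at least \(1\) and \(K^{3/2}\). Theorem~\ref{thm:main} and \eqref{eq:improved} give the matching upper bounds. \qed

\section{PROOF OF PROPOSITION \ref{prop:gamma}}\label{app:gamma}

Each of \(S\) and \(F\) omits at most \(\gamma n\) nodes, so \(\lvert \Omega_k \cap S \cap F \rvert \geq \lvert \Omega_k \rvert - 2 \gamma n\). By the pigeonhole principle, for each \(k\) there is an index \(\sigma(k)\) with
\[
  \lvert \Omega_k \cap S_{\sigma(k)} \cap F \rvert \geq \frac{\lvert \Omega_k \rvert - 2 \gamma n}{K} > 0.
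\]
These \(K\) sets are disjoint, since they lie in different communities. Let \(m'\) be their smallest size, and build \(T\) from them in \(m'\) rounds as in the proof of Theorem~\ref{thm:main}. In each round, \(z\) reads \(1, \dotsc, K\) and \(\hat{z}\) reads \(\sigma(1), \dotsc, \sigma(K)\). So \(Q_T - \hat{Q}_T\) is an \(m' \times m'\) array of copies of \(\Gamma - \hat{\Gamma}^{\sigma}\), and the computation \eqref{eq:chain} gives \(\lVert \Gamma - \hat{\Gamma}^{\sigma} \rVert \leq R/m' \leq \varepsilon\).

Suppose that \(\sigma(k) = \sigma(l)\) for some \(k \neq l\), and let \(e_k, e_l\) be the corresponding standard basis vectors. Then \(\hat{\Gamma}^{\sigma}(e_k - e_l) = 0\), so
\[
  \lVert \Gamma e_k - \Gamma e_l \rVert = \lVert (\Gamma - \hat{\Gamma}^{\sigma})(e_k - e_l) \rVert \leq \sqrt{2}\, \varepsilon.
\]
The separation hypothesis rules this out, so under that hypothesis \(\sigma\) is a permutation. \qed

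\end{document}
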